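# Feedback Distributed Gradient Descent Without Convexity: A Necessary and Sufficient Separation Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback distributed gradient descent (F-DGD) was proposed by Mehrnoosh and Bianchin to optimize the steady state of a stable linear multi-agent system with convex local costs. We determine when convexity can be dropped. Fix the control graph, and prescribe which costs may depend on each input, either directly or through the output; each cost may depend on its agent's own input. We ask that small constant stepsizes keep the cost bounded and, for analytic costs, make bounded trajectories converge. This holds for all stable linear systems and all smooth, lower bounded costs if and only if each actuator separates, in the graph, the agents that see its input directly from those that see it through the output. When the condition fails, we construct nearly convex costs for which, at every small stepsize, the input oscillates forever or the cost grows linearly from an optimal initial condition. If the output may contain a static nonlinearity, whose Jacobian each agent evaluates at its own copy of the input, the exact condition is that no agent sees another agent's input through the output. The counterexamples then have convex costs.

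## I. Introduction

Feedback optimization drives a system toward an optimal steady state by evaluating gradients at measured outputs. Mehrnoosh and Bianchin [1] combined this idea with distributed gradient descent (DGD) [2]. In their method, F-DGD, each agent keeps a copy of the whole input, applies its own block of that copy, and measures a common output. They state that the closed loop converges for linear systems, convex costs, and small stepsizes, and they list nonlinear systems as future work.

It is natural to expect that neither convexity nor linearity is essential, since the two ingredients of F-DGD need neither. Centralized gradient controllers handle nonconvex costs and nonlinear systems under timescale separation [3]. Zeng and Yin [4] proved that DGD with a small constant stepsize converges for smooth coercive costs under a Kurdyka–Łojasiewicz condition. Carnevale, Mimmo, and Notarstefano [5] treat nonconvex aggregative costs and nonlinear agents, using a different distributed controller with tracking variables. On the negative side, the divergence examples of Hong et al. [6] for static decentralized methods use gradients that are not globally Lipschitz. All gradients below are globally Lipschitz. To our knowledge, the cost structures for which F-DGD converges without convexity have not been characterized.

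This paper makes three contributions.

First, we prove that, for linear systems and small stepsizes, a separation condition on the control graph can replace convexity. The cost stays bounded, and bounded trajectories converge if the costs are analytic. The condition covers static DGD, as in [4]. It also covers, on every connected graph, the costs of the form $\tilde\Phi_i(u_i,y)$ singled out in [1].

Second, we prove that the condition is necessary when the input dimensions are unrestricted. If it fails, nearly convex local costs with a convex steady-state sum produce oscillation or unbounded cost at every small stepsize. Making the sum $\nu$-strongly convex does not remove the obstruction. Among small stepsizes, only those of size $\mathcal O(\nu)$ can then give convergence, and reducing the error by a constant factor takes $\Omega(\nu^{-2})$ steps.

Third, we find the corresponding exact condition for systems with a static output nonlinearity. It is more restrictive. When it fails, the same lower bounds hold with convex costs and an arbitrarily small nonlinearity.

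Our storage function extends the penalized objective of [2], [4]. Its splitting into two parts is in the spirit of the mixed potentials of Brayton and Moser [7], and we conclude with the Łojasiewicz argument of [8]. The counterexamples exploit a slow drift along a set of minimizers. Drifts of this kind, with other causes, are known in formation control [9] and for stochastic gradient descent [10].

Section II describes the setting. Section III introduces the separation condition and the counterexamples. Section IV contains the main results, Section V works out a three-agent example, and Section VI concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\partial F$ for the Jacobian of $F$, $\dagger$ for the pseudoinverse, and $\mathbf 1$ for the vector of ones. The symbol $[i=j]$ equals $1$ if $i=j$ and $0$ otherwise. The sine of a vector is taken entrywise. For a symmetric doubly stochastic $W$ with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_N$, we set $\beta:=\max\{|\lambda_2|,|\lambda_N|\}$.

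## II. Problem Setting

### A. System to control

There are $N\ge2$ agents, indexed by $\mathcal V=\{1,\dots,N\}$. Agent $j$ actuates the block $v_j\in\mathbb R^{m_j}$ of the input $v\in\mathbb R^m$ of the system

$$
x^{k+1}=Ax^k+Bv^k+Eq,\qquad y^k=Cx^k+Dv^k+\psi(v^k). \tag{1}
$$

Here $q$ is a constant disturbance, and all agents measure $y^k\in\mathbb R^p$. We call the system *linear* if $\psi=0$, which is the case studied in [1].

**Assumption 1 (*Stability*).** The spectral radius of $A$ is less than one. □

The steady-state map is $h(u):=Gu+Hq+\psi(u)$, where $G=C(I-A)^{-1}B+D$ and $H=C(I-A)^{-1}E$. The transient $\tilde x^k:=x^k-(I-A)^{-1}(Bv^k+Eq)$ satisfies

$$
\tilde x^{k+1}=A\tilde x^k-(I-A)^{-1}B(v^{k+1}-v^k),\qquad y^k=h(v^k)+C\tilde x^k. \tag{2}
$$

### B. Communication structure

The agents communicate over an undirected control graph $\mathcal G$ with mixing matrix $W=[w_{il}]$.

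**Assumption 2 (*Connectivity*).** The graph $\mathcal G$ is connected. The matrix $W$ is symmetric and doubly stochastic, its off-diagonal entries are positive exactly on the edges of $\mathcal G$, and $\beta<1$. □

This assumption is in force throughout. It implies that every proper principal submatrix of $I-W$ is positive definite.

### C. Control objective and the F-DGD method

Agent $i$ has a cost $\Phi_i(u,y)$. The goal is to minimize the steady-state cost

$$
f(u):=\sum_{i=1}^N f_i(u),\qquad f_i(u):=\Phi_i(u,h(u)).
$$

Define the measurement-based gradient

$$
g_i(u,y):=\nabla_u\Phi_i(u,y)+\partial h(u)^{\mathsf T}\nabla_y\Phi_i(u,y),
$$

so that $g_i(u,h(u))=\nabla f_i(u)$. Agent $i$ holds a copy $u_{(i)}\in\mathbb R^m$, with blocks $u_{(i),j}$. F-DGD with stepsize $\eta>0$ is

$$
u_{(i)}^{k+1}=\sum_{l=1}^N w_{il}u_{(l)}^k-\eta\, g_i(u_{(i)}^k,y^k),\qquad v_j^k=u_{(j),j}^k. \tag{3}
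$$

For linear systems, (3) is the controller of [1]. For $\psi\ne0$, it is the extension in which each agent evaluates $\partial h$ at its own copy.

**Assumption 3 (*Smoothness*).** The maps $\psi$ and $\Phi_i$ are continuously differentiable, and each $\Phi_i$ is lower bounded. The maps $\psi$, $\nabla\Phi_i$, and $g_i$ are $L$-Lipschitz for some $L$. □

For linear systems, this is the cost assumption of [1] with convexity removed. An *instance* consists of a system, a disturbance, and costs that satisfy Assumptions 1 and 3. It is *analytic* if $\psi$ and all $\Phi_i$ are real analytic.

We stack the copies into $\mathbf u\in\mathbb R^{mN}$ and the vectors $g_i(u_{(i)}^k,y^k)$ into $\gamma^k$. We write $v=S\mathbf u$ and $\Lambda:=(I-W)\otimes I_m$. Then (3) becomes

$$
\delta^k:=\mathbf u^{k+1}-\mathbf u^k=-\Lambda\mathbf u^k-\eta\gamma^k. \tag{4}
$$

## III. Dependence Patterns and Design of the Counterexamples

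### A. The separation condition

A *pattern* assigns to each $j\in\mathcal V$ two sets $\mathcal I_j,\mathcal Y_j\subseteq\mathcal V$, with $j\in\mathcal I_j$. They list the agents that may see input $j$ directly and through the output, respectively. Formally, an instance *respects* the pattern if, for every offset $d\in\mathbb R^p$, the function

$$
(u,v)\mapsto\Phi_i(u,h(v)+d)
$$

is independent of $u_j$ when $i\notin\mathcal I_j$, and independent of $v_j$ when $i\notin\mathcal Y_j$.

Let $\mathcal Q_j$ be the union of those connected components of $\mathcal G-j$ that meet $\mathcal Y_j$. We call the pattern

- *separated* if $\mathcal Q_j\cap\mathcal I_j=\emptyset$ for all $j$, that is, if every path from $\mathcal I_j$ to $\mathcal Y_j$, including a path of length zero, contains $j$;
- *local* if $\mathcal Q_j=\emptyset$ for all $j$, that is, if $\mathcal Y_j\subseteq\{j\}$.

**Remark 1 (*Examples of patterns*).** Static DGD corresponds to $\mathcal Y_j=\emptyset$, which is local. The costs $\tilde\Phi_i(u_i,y)$ of [1, Remark 2] correspond to $\mathcal I_j=\{j\}$ and $\mathcal Y_j=\mathcal V$, which is separated but not local. The general problem of [1] corresponds to $\mathcal I_j=\mathcal Y_j=\mathcal V$, which is never separated. □

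### B. Two constructions

Let $j$ be an agent at which separation, or locality, fails. Start from any stable linear system with $G$ injective and $m_j\ge6$, such as $x^{k+1}=v^k+q$, $y^k=x^k$. Set $\hat u(y):=G^\dagger(y-Hq)$.

Name six coordinates of $u_j$ as $\zeta\in\mathbb R^4$ and $\theta\in\mathbb R^2$. Write $u=(z,\theta)$, where $z$ collects all coordinates other than $\theta$, including $\zeta$. Let $z_i$ be the part of $z$ in block $i$. Define

$$
\alpha(\theta):=(\cos\theta_1,\sin\theta_1,\cos\theta_2,\sin\theta_2).
$$

This map satisfies

$$
\|\alpha\|^2=2,\qquad \partial\alpha^{\mathsf T}\partial\alpha=I_2,\qquad \partial\alpha(\theta)^{\mathsf T}\alpha(\theta')=\sin(\theta'-\theta). \tag{5}
$$

Both constructions have three parameters:

- a number $\epsilon\in(0,1]$;
- a bounded analytic field $X:\mathbb R^2\to\mathbb R^2$ whose derivatives of each order are bounded;
- a convex function $\chi:\mathbb R^2\to[0,\infty)$ with $1$-Lipschitz gradient.

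**Construction L (*linear system, pattern not separated*).** Choose $b\in\mathcal I_j$ and $a\in\mathcal Y_j$ in the same component of $\mathcal G-j$; possibly $a=b$. Let

$$
\varphi(u):=\epsilon\,\alpha(\theta)^{\mathsf T}\sin\zeta,\qquad 
\tilde\varphi(u):=\epsilon\,\big(\partial\alpha(\theta)X(\theta)\big)^{\mathsf T}\sin\zeta,
$$

$$
\Phi_i:=\tfrac12\|z_i\|^2+[i=b]\,\varphi(u)+[i=a]\,\tilde\varphi(\hat u(y))+[i=j]\big(\chi(\theta)-\varphi(u)-\tilde\varphi(u)\big).
$$

**Construction N (*nonlinear system, pattern not local*).** Choose $a\in\mathcal Y_j\setminus\{j\}$. Call the original output $y'$, and append the four outputs

$$
y'':=\epsilon\,\alpha(\sigma(v)),\qquad \sigma(u):=\theta+X(\theta)\sin\zeta_1.
$$

With $\ell(u):=\frac14(\zeta_1-1)^2$, let

$$
\Phi_i:=\tfrac12\|z_i\|^2+[i=a]\Big(\ell(\hat u(y'))+\sqrt{1+\|y''\|^2}\Big)+[i=j]\big(\chi(\theta)-\ell(u)\big).
$$

Apart from the terms $\frac12\|z_i\|^2$, these costs involve only block $j$, so both constructions respect the pattern. In both, $g_i$ and $\nabla\Phi_i$ are sums of affine maps, of $\nabla\chi$, and of products of bounded Lipschitz maps. Hence Assumption 3 holds with an $L$ that does not depend on $\chi$. The instances are analytic whenever $\chi$ is. Finally, using $\|y''\|^2=2\epsilon^2$ in Construction N, both give the convex steady-state cost

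$$
f(u)=\tfrac12\|z\|^2+\chi(\theta)+\text{const}. \tag{6}
$$

**Remark 2 (*Distance from the setting of [1]*).** In Construction L, each $\Phi_i$ is convex up to a term of $C^2$-norm $\mathcal O(\epsilon)$. In Construction N, every $\Phi_i$ and every $f_i$ is convex, and $\psi$ has $C^2$-norm $\mathcal O(\epsilon)$. □

## IV. Convergence Analysis and Lower Bounds

### A. Asymptotic convergence

We first show that separation can take the place of convexity.

**Theorem 4.1 (*Convergence under separation*).** Consider a linear instance that respects a separated pattern, or any instance that respects a local pattern. There is $\bar\eta>0$, depending only on $A,B,C,D,W,L$, the input blocks, and the pattern, such that every trajectory with $\eta\le\bar\eta$ has the following properties.

(a) The cost $f(v^k)$ is bounded, and $\sum_k(\|\delta^k\|^2+\|\tilde x^k\|^2)<\infty$.

(b) If $f$ is coercive, the trajectory is bounded.

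(c) If the instance is analytic and the trajectory is bounded, then $x^k$ and $\mathbf u^k$ converge. □

*Proof.* Assume $\eta\le1$ and put $n_k:=\|(\delta^k,\tilde x^k)\|$. Implied constants depend only on the data listed in the statement. The proof has five steps.

*1) A projection adapted to the pattern.* Let $T$ be the linear map on $\mathbb R^{mN}$ that overwrites $u_{(i),j}$ by $u_{(j),j}$ whenever $i\in\mathcal Q_j$. Then $T^2=T$.

Let $\Lambda_j$ be the principal submatrix of $I-W$ on $\mathcal Q_j$. Let $\Gamma\succeq0$ act as $\Lambda_j^{-1}\otimes I_{m_j}$ on $(u_{(i),j})_{i\in\mathcal Q_j}$ for each $j$, and as zero on all other coordinates.

Every neighbor of a vertex of $\mathcal Q_j$ lies in $\mathcal Q_j\cup\{j\}$, and the rows of $I-W$ sum to zero. Thus, for $i\in\mathcal Q_j$,

$$
(\Lambda\mathbf u)_{(i),j}=\sum_{l\in\mathcal Q_j}(\Lambda_j)_{il}\,(u_{(l),j}-u_{(j),j}).
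$$

This gives the first identity below. The others follow from it and from $T^2=T$:

$$
\Gamma\Lambda=I-T,\qquad T^{\mathsf T}\Lambda=\Lambda-\Lambda\Gamma\Lambda=\Lambda T=T^{\mathsf T}\Lambda T. \tag{7}
$$

*2) A potential for the projected gradients.* Let $\Psi(\mathbf u):=\sum_i\Phi_i(u_{(i)},h(S\mathbf u))$, and let $\gamma_0(\mathbf u)$ stack the vectors $g_i(u_{(i)},h(S\mathbf u))$. We claim that

$$
\nabla\Psi=T^{\mathsf T}\gamma_0. \tag{8}
$$

In the linear case, let $G_j$ be the $j$th block column of $G$. The derivative of $\Psi$ in a direction $\mathbf d$ is

$$
\sum_{i,j}\Big(\langle\nabla_{u_j}\Phi_i,\,d_{(i),j}\rangle+\langle G_j^{\mathsf T}\nabla_y\Phi_i,\,d_{(j),j}\rangle\Big).
$$

The first term vanishes unless $i\in\mathcal I_j$. In that case separation gives $i\notin\mathcal Q_j$, so $d_{(i),j}=(T\mathbf d)_{(i),j}$. The second term vanishes unless $i\in\mathcal Y_j\subseteq\mathcal Q_j\cup\{j\}$, and then $d_{(j),j}=(T\mathbf d)_{(i),j}$. The derivative therefore equals $\langle\gamma_0,T\mathbf d\rangle$.

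In the local case, $T=I$ and $\Phi_i(u,h(v)+d)$ depends on $v$ only through $v_i$. Differentiating in $u$ and $d$ shows that the same is true of $\nabla\Phi_i(u,h(v))$. Since $v_i=u_{(i),i}$, we may replace $h(S\mathbf u)$ by $h(u_{(i)})$ in the terms of agent $i$. Hence $\Psi=\sum_if_i(u_{(i)})$ and $\gamma_0=\nabla\Psi$. This proves (8), which also shows that $\nabla\Psi$ is Lipschitz.

*3) Variation of the controller storage.* Define

$$
V_u(\mathbf u):=\tfrac12(T\mathbf u)^{\mathsf T}\Lambda(T\mathbf u)+\eta\Psi(\mathbf u),\qquad V_\delta(\delta):=\tfrac12\delta^{\mathsf T}\Gamma\delta.
$$

By (2), $\gamma^k-\gamma_0(\mathbf u^k)=\mathcal O(n_k)$. Using (4), (7), and (8),

$$
\nabla V_u(\mathbf u^k)=T^{\mathsf T}\big(\Lambda\mathbf u^k+\eta\gamma_0(\mathbf u^k)\big)=-T^{\mathsf T}\delta^k+\mathcal O(\eta n_k). \tag{9}
$$

Write $\delta=\delta^k$. Expanding the quadratic part of $V_u$ exactly, we get

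$$
V_u(\mathbf u^{k+1})-V_u(\mathbf u^k)=-\delta^{\mathsf T}T\delta+\tfrac12\delta^{\mathsf T}(\Lambda-\Lambda\Gamma\Lambda)\delta+\mathcal O(\eta n_k^2).
$$

Next, (2) gives $\gamma^{k+1}-\gamma^k=\mathcal O(n_k)$, so (4) gives $\delta^{k+1}=(I-\Lambda)\delta+\mathcal O(\eta n_k)$. By (7),

$$
V_\delta(\delta^{k+1})-V_\delta(\delta^k)=-\delta^{\mathsf T}(I-T)\delta+\tfrac12\delta^{\mathsf T}\Lambda\Gamma\Lambda\delta+\mathcal O(\eta n_k^2).
$$

When the two variations are added, $T$ and $\Gamma$ cancel. Their sum is

$$
-\delta^{\mathsf T}\big(I-\tfrac12\Lambda\big)\delta+\mathcal O(\eta n_k^2)\le-\tfrac{1+\lambda_N}{2}\|\delta\|^2+\mathcal O(\eta n_k^2). \tag{10}
$$

*4) Adding the system storage.* Let $P\succ0$ solve $A^{\mathsf T}PA-P=-I$, and put $V_x(\tilde x):=\tilde x^{\mathsf T}P\tilde x$. By (2) and Young's inequality, there is $M>0$ such that

$$
V_x(\tilde x^{k+1})-V_x(\tilde x^k)\le-\tfrac12\|\tilde x^k\|^2+M\|\delta^k\|^2.
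$$

Let $s^k:=(\mathbf u^k,\delta^k,\tilde x^k)$ and $U:=V_u+V_\delta+\frac{1+\lambda_N}{4M}V_x$. Since $\lambda_N>-1$, (10) yields $c,\bar\eta>0$ such that

$$
U(s^{k+1})\le U(s^k)-c\,n_k^2\qquad\text{for all }\eta\le\bar\eta. \tag{11}
$$

*5) Conclusion.* Every term of $U$ is lower bounded. Hence (11) shows that $\sum_kn_k^2<\infty$ and that each sequence $\Phi_i(u_{(i)}^k,h(v^k))$ is bounded.

The descent lemma gives $\|\nabla\Phi_i\|^2\le2L(\Phi_i-\inf\Phi_i)$, so the gradients at these points are bounded. Since $\partial h$ is bounded, so are $\gamma_0(\mathbf u^k)$ and $\gamma^k$. By (4), $\Lambda\mathbf u^k$ is bounded, and connectivity then bounds each $u_{(i)}^k-v^k$. Applying the descent lemma between $(u_{(i)}^k,h(v^k))$ and $(v^k,h(v^k))$ bounds $f_i(v^k)$. This proves (a).

If $f$ is coercive, then $v^k$ is bounded, and hence so are $\mathbf u^k$ and $x^k$. This proves (b).

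For (c), we use [8, Thm. 3.2], which states the following. Let $U$ be analytic. Suppose that, for some $c'>0$ and all $k$,

$$
U(s^k)-U(s^{k+1})\ge c'\,\|\nabla U(s^k)\|\,\|s^{k+1}-s^k\|,
$$

and that $U(s^{k+1})=U(s^k)$ implies $s^{k+1}=s^k$. Then either $\|s^k\|\to\infty$ or $s^k$ converges.

In our case $\nabla U(s^k)=\mathcal O(n_k)$ by (9), and $s^{k+1}-s^k=\mathcal O(n_k)$. Both hypotheses thus follow from (11). ∎

The proof treats the two sides of an actuator differently. On the side that sees the input directly, the storage is a function of the copies, as for DGD. On the side that sees it through the output, the storage is a function of their increments. Separation is what allows the two to be joined.

### B. Lower bounds

We now analyze the constructions of Section III-B. From here on, constants may depend on the system, $W$, $\epsilon$, and $X$, but not on $\eta$, $k$, or $\chi$.

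The only effect of $\chi$ on (3) is to add $\omega^k=\nabla\chi(\theta_{(j)}^k)$ to the $\theta$-part of the gradient of agent $j$. It is convenient to allow an arbitrary sequence $\omega^k$ in its place. We denote the average of the copies by $\bar u=(\bar z,\bar\theta)$. A trajectory *starts near* $\theta^{\rm in}\in\mathbb R^2$ if

$$
\|\mathbf u^0-\mathbf 1\otimes(0,\theta^{\rm in})\|+\|\tilde x^0\|<\eta.
$$

These initial conditions form a nonempty open set.

**Lemma 4.2 (*Slow drift*).** For either construction, there are $\kappa,K_0>0$ such that the following holds for every trajectory that starts near $\theta^{\rm in}$.

(i) If $\|\omega^k\|\le2$ for all $k$ and $\eta$ is small enough, then

$$
\|\mathbf u^k-\mathbf 1\otimes(0,\bar\theta^k)\|+\|\tilde x^k\|\le K_0\eta,\qquad 
\big\|\bar\theta^{k+1}-\bar\theta^k+\tfrac\eta N\omega^k\big\|\le K_0\eta^2.
$$

(ii) Fix $K>0$. If $\|\omega^k\|\le K\eta$ for all $k$ and $\eta$ is small enough, there is a sequence $\vartheta^k$ with $\vartheta^0=\theta^{\rm in}$, $\|\vartheta^k-\bar\theta^k\|\le2\eta$, and

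$$
\vartheta^{k+1}=\vartheta^k+\kappa\eta^2X(\vartheta^k)-\tfrac\eta N\omega^k+\mathcal O(\eta^3). \tag{12}
$$

In (ii), the implied constant and the threshold on $\eta$ may depend on $K$. □

*Proof.* In this proof, $g_i$ and $f_i$ refer to the instance with $\chi=0$, while $\gamma^k$ includes $\omega^k$. Thus $\sum_i\nabla f_i(u)=(z,0)$, and each $\nabla f_i$ is Lipschitz and is bounded on $\{z=0\}$. The proof has three steps.

*1) First-order bounds.* Let $e:=\mathbf u-\mathbf 1\otimes\bar u$ and $\xi:=(e,\tilde x)$. Let $J:=\frac1N\mathbf 1\mathbf 1^{\mathsf T}$. By (2) and (4),

$$
\begin{aligned}
e^{k+1}&=((W-J)\otimes I)e^k-\eta((I-J)\otimes I)\gamma^k,\\
\tilde x^{k+1}&=A\tilde x^k+(I-A)^{-1}BS(\Lambda e^k+\eta\gamma^k).
\end{aligned} \tag{13}
$$

The state matrix of (13) is block triangular with stable diagonal blocks. It therefore contracts some norm $|\cdot|_*$ by a factor $\rho\in(0,1)$. Moreover, $g_i(u_{(i)}^k,y^k)=\nabla f_i(\bar u^k)+\mathcal O(|\xi^k|_*)$. Hence, for some $M_1\ge1$,

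$$
\begin{aligned}
|\xi^{k+1}|_*&\le\rho|\xi^k|_*+M_1\eta\big(1+\|\bar z^k\|+|\xi^k|_*\big),\\
\big\|\bar u^{k+1}-\bar u^k+\tfrac\eta N(\bar z^k,\omega^k)\big\|&\le M_1\eta|\xi^k|_*.
\end{aligned}
$$

Choose $M_2\ge2M_1/(1-\rho)$ large enough that the region

$$
|\xi|_*\le M_2\eta,\qquad \|\bar z\|\le NM_1M_2\eta
$$

contains all allowed initial conditions. When $(1+NM_1)M_2\eta\le1$, the two inequalities show that this region is invariant. This proves (i).

*2) The disagreement to second order.* Assume $\|\omega^k\|\le K\eta\le2$. Let $\gamma_*^k$ stack the vectors $\nabla f_i(0,\bar\theta^k)$, which are bounded and sum to zero. By (i), $\gamma^k-\gamma_*^k=\mathcal O(\eta)$.

Put $e_*^k:=-\eta\Lambda^\dagger\gamma_*^k$ and $\xi_*^k:=(e_*^k,0)$. Since $\Lambda e_*^k+\eta\gamma_*^k=0$, the point $\xi_*^k$ is the equilibrium of (13) for the constant input $\gamma_*^k$. By (i), $\xi_*^{k+1}-\xi_*^k=\mathcal O(\eta^3)$. Therefore

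$$
|\xi^{k+1}-\xi_*^{k+1}|_*\le\rho\,|\xi^k-\xi_*^k|_*+\mathcal O(\eta^2).
$$

It follows that $\xi^k-\xi_*^k=\mathcal O(\tau_k)$, where $\tau_k:=\eta(\eta+\rho^k)$.

Let $W'$ be $W$ with row and column $j$ deleted, and let $R:=(I-W')^{-1}=\sum_{t\ge0}(W')^t$. The series shows that $R_{il}>0$ whenever $i$ and $l$ lie in the same component of $\mathcal G-j$. Solving $\Lambda e_*^k=-\eta\gamma_*^k$ for the differences from agent $j$ gives, for $i\ne j$,

$$
u_{(i)}^k-u_{(j)}^k=-\eta\sum_{l\ne j}R_{il}\nabla f_l(0,\bar\theta^k)+\mathcal O(\tau_k),\qquad \tilde x^k=\mathcal O(\tau_k). \tag{14}
$$

*3) The drift.* Let $F^k$ be the $\theta$-part of $\sum_ig_i(u_{(i)}^k,h(v^k))$. Averaging (3) and using (14),

$$
\bar\theta^{k+1}=\bar\theta^k-\tfrac\eta N(F^k+\omega^k)+\mathcal O(\eta\tau_k).
$$

We compute $F^k$, omitting the index $k$. Where no argument is shown, $\alpha$ and $X$ are evaluated at $\bar\theta$. By (i), all copies are within $\mathcal O(\eta)$ of $(0,\bar\theta)$.

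In Construction L, the two terms involving $\tilde\varphi$ cancel because $v_j=u_{(j),j}$. Thus

$$
F=\nabla_\theta\varphi(u_{(b)})-\nabla_\theta\varphi(u_{(j)})=\epsilon\,\partial\alpha^{\mathsf T}(\zeta_{(b)}-\zeta_{(j)})+\mathcal O(\eta^2).
$$

By (14),

$$
\zeta_{(b)}-\zeta_{(j)}=-\eta\epsilon\,(R_{bb}\,\alpha+R_{ba}\,\partial\alpha\,X)+\mathcal O(\tau_k).
$$

Using (5), we obtain $F=-N\kappa\eta X+\mathcal O(\tau_k)$ with

$$
\kappa:=\epsilon^2R_{ba}/N>0. \tag{15}
$$

In Construction N, put $\epsilon':=\epsilon^2/\sqrt{1+2\epsilon^2}$. By (5),

$$
F=-\epsilon'\,\partial_\theta\sigma(u_{(a)})^{\mathsf T}\sin\big(\sigma(u_{(a)})-\sigma(u_{(j)})\big),\qquad \partial_\theta\sigma(u_{(a)})=I+\mathcal O(\eta).
$$

No $f_l$ depends on $\theta$. For $l\neq j$, the derivative of $f_l$ in $\zeta_1$ at $z=0$ is $-\frac12[l=a]$. Hence (14) gives

$$
\sigma(u_{(a)})-\sigma(u_{(j)})=\tfrac\eta2R_{aa}X+\mathcal O(\tau_k).
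$$

So again $F=-N\kappa\eta X+\mathcal O(\tau_k)$, now with $\kappa:=\epsilon'R_{aa}/(2N)>0$.

In both cases,

$$
\bar\theta^{k+1}=\bar\theta^k+\kappa\eta^2X(\bar\theta^k)-\tfrac\eta N\omega^k+r^k,\qquad r^k=\mathcal O\big(\eta^2(\eta+\rho^k)\big).
$$

To remove the transient part of $r^k$, define

$$
\vartheta^k:=\bar\theta^k+\theta^{\rm in}-\bar\theta^0-\sum_{t<k}\frac{\rho^t}{\eta+\rho^t}\,r^t.
$$

The sum is $\mathcal O(\eta^2)$, so $\|\vartheta^k-\bar\theta^k\|\le2\eta$ for small $\eta$. Since $X$ is Lipschitz, (12) follows. ∎

The field $X$ does not appear in the objective (6), yet it moves the input. This leads to the second main result.

**Theorem 4.3 (*Lower bounds*).** Suppose the pattern is not separated and use Construction L, or suppose it is not local and use Construction N. For every $\epsilon\in(0,1]$ there are $\eta_0,c_1,c_2,c_3>0$ with the following properties.

(a) For each $\nu\in[0,1]$ there is an analytic instance with

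$$
f=\tfrac12\|z\|^2+\tfrac\nu2\|\theta\|^2+\text{const},
$$

whose system and constant $L$ do not depend on $\nu$. For every $\eta\le\eta_0$, each trajectory that starts near $(1,0)$ satisfies

$$
\|v^k\|\ge\tfrac14\qquad\text{whenever }\nu^2k\le c_2. \tag{16}
$$

If $\nu\le c_1\eta$, and in particular if $\nu=0$, the trajectory is bounded and $v^k$ does not converge.

(b) There is an instance for which $f$ is convex and is minimized at $z=0$, $\theta=(2,0)$, and such that, for every $\eta\le\eta_0$, each trajectory that starts near $(2,0)$ satisfies

$$
\liminf_{k\to\infty}\frac{f(v^k)-\min f}{k}\ge c_3\eta^4.\qquad\square
$$

*Proof.* Write $\theta^k:=\theta_{(j)}^k$ for the applied value of $\theta$, and set $K_1:=K_0+2$. Under Lemma 4.2(ii), $\|\theta^k-\vartheta^k\|\le K_1\eta$. We take $\eta_0$ small enough that $K_1\eta_0\le\frac18$, and decrease it as needed.

In each of the four steps, $\omega^k$ is the projection of $\nabla\chi(\theta^k)$ onto a ball centered at the origin, so that Lemma 4.2 applies. We then check that the projection is inactive over the time interval considered. On that interval, the trajectory is therefore the true one.

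*1) Oscillation.* For (a), take $\chi(\theta)=\frac\nu2\|\theta\|^2$ and

$$
X(\theta)=e^{-\|\theta\|^2}\big((1-\|\theta\|^2)\theta+(-\theta_2,\theta_1)\big).
$$

Suppose $\nu\le c_1\eta$, with $c_1\le\frac12$, and project onto the ball of radius $\eta$. Let $\mathcal R:=\{\frac12\le\|\theta\|\le\frac32\}$. If $\vartheta^k\in\mathcal R$, then $\|\nabla\chi(\theta^k)\|\le2\nu\le\eta$, so the projection is inactive. By (12),

$$
\vartheta^{k+1}=\vartheta^k+\kappa\eta^2\big(X(\vartheta^k)+\mathcal O(c_1+\eta)\big).
$$

Where $\frac14\le|\,\|\theta\|-1|\le\frac12$, the radial component of $X$ points toward the unit circle and is bounded away from zero. The steps have length $\mathcal O(\eta^2)$. Hence $\vartheta^k$ never leaves $\mathcal R$ if $c_1$ and $\eta_0$ are small. The trajectory is then bounded, and $\|v^k\|\ge\frac14$ for all $k$.

The angular component of $X$ has a positive lower bound on $\mathcal R$. For small $c_1$ and $\eta_0$, the polar angle of $\vartheta^k$ thus increases at each step by an amount between two positive multiples of $\eta^2$. Consequently, each of the inequalities $\theta_1^k\ge\frac14$ and $\theta_1^k\le-\frac14$ holds infinitely often, and $v^k$ does not converge.

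*2) Slow progress.* Suppose instead that $\nu>c_1\eta$, and project onto the ball of radius $2$. As long as $\|\bar\theta^k-(1,0)\|\le\frac12$, we have $\|\nabla\chi(\theta^k)\|\le2\nu\le2$ and $\|v^k\|\ge\frac14$. During that time, Lemma 4.2(i) gives

$$
\|\bar\theta^{k+1}-\bar\theta^k\|\le K_0\eta^2+2\eta\nu\le\big(K_0c_1^{-2}+2c_1^{-1}\big)\nu^2.
$$

Since $\|\bar\theta^0-(1,0)\|\le\frac18$, (16) holds with $c_2:=\frac14(K_0c_1^{-2}+2c_1^{-1})^{-1}$. This proves (a).

*3) An invariant cone.* For (b), take $X\equiv(1,1)$ and

$$
\chi(\theta)=\begin{cases}\|\theta\|-\theta_1,&\|\theta\|\ge1,\\[2pt] \frac12(1+\|\theta\|^2)-\theta_1,&\|\theta\|\le1.\end{cases}
$$

The gradient of $\chi$ is the projection onto the unit disc minus $(1,0)$. Thus $\chi$ is convex, with a $1$-Lipschitz gradient whose first component is nonpositive. Also, $\chi\ge0$ and $\chi(2,0)=0$.

Put $M:=K_1+4N\kappa$ and $K:=4M+K_1$, and project onto the ball of radius $K\eta$. For small $\eta$, the remainder in (12) has norm at most $\kappa\eta^2/2$, and each step of $\vartheta^k$ has length $\mathcal O(\eta^2)\le M\eta$. Since $\omega_1^k\le0$, the sequence $\vartheta_1^k$ is increasing, and

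$$
\vartheta_1^k\ge2+\tfrac12\kappa\eta^2k. \tag{17}
$$

It follows that $\theta_1^k\ge\vartheta_1^k/2\ge1$. Hence $\nabla\chi(\theta^k)=\theta^k/\|\theta^k\|-(1,0)$, and

$$
\|\nabla\chi(\theta^k)\|\le\frac{|\theta_2^k|}{\theta_1^k}\le\frac{2(|\vartheta_2^k|+K_1\eta)}{\vartheta_1^k}. \tag{18}
$$

We prove by induction that $|\vartheta_2^k|\le2M\eta\,\vartheta_1^k$. This holds at $k=0$. If it holds at time $k$, then (18) is at most $K\eta$, so the projection is inactive. There are two cases.

If $|\vartheta_2^k|\le M\eta\,\vartheta_1^k$, the bound on the step length gives the claim at time $k+1$.

Otherwise, $\theta_2^k$ has the sign of $\vartheta_2^k$, and $|\theta_2^k|\ge4N\kappa\eta\,\vartheta_1^k$. Also $\|\theta^k\|\le2\vartheta_1^k$ for small $\eta$. Therefore $\frac\eta N|\omega_2^k|\ge2\kappa\eta^2$. By (12), the step of $\vartheta_2^k$ points toward zero. It is shorter than $|\vartheta_2^k|$, so $|\vartheta_2^k|$ does not increase, and the claim again holds at time $k+1$.

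*4) Growth of the cost.* Let $\lambda:=N\kappa\eta/16$. If $\vartheta_2^k\le\lambda\vartheta_1^k$ and $k$ is large, then (17) gives

$$
\omega_2^k=\frac{\theta_2^k}{\|\theta^k\|}\le2\lambda+\frac{2K_1\eta}{\vartheta_1^k}\le\frac{N\kappa\eta}{4}.
$$

At such a time, $\vartheta_2^k$ increases by at least $\kappa\eta^2/4$, while $\lambda\vartheta_1^k$ increases by $\mathcal O(\eta^3)$. So, for large $k$, the sequence $\vartheta_2^k-\lambda\vartheta_1^k$ increases whenever it is nonpositive. Its steps are bounded, so it is bounded below. By (6),

$$
f(v^k)-\min f\ \ge\ \|\theta^k\|-\theta_1^k\ \ge\ \big(\sqrt{1+\lambda^2}-1\big)\vartheta_1^k-M',
$$

where $M'$ may depend on the trajectory but not on $k$. Since $\sqrt{1+\lambda^2}-1\ge\lambda^2/3$ for $\lambda\le1$, (17) proves (b). ∎

For $\nu>0$, the cost $f$ in Theorem 4.3(a) is $\nu$-strongly convex, and its minimizer is the origin. Among stepsizes below $\eta_0$, convergence of all trajectories therefore requires $\eta<\nu/c_1$. In contrast, the threshold in Theorem 4.1 does not depend on $\nu$.

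The exponent in (16) is exact for these instances. Indeed, Lemma 4.2(i) gives

$$
\|\bar\theta^{k+1}\|\le(1-\eta\nu/N)\|\bar\theta^k\|+2K_0\eta^2.
$$

Taking $\eta$ to be a small multiple of $\nu$ thus achieves $\|v^k\|<\frac14$ in $\mathcal O(\nu^{-2})$ steps.

Combining the two theorems gives the characterization.

**Corollary 4.4 (*Exact condition*).** Fix $\mathcal G$, $W$, and a pattern. Consider the linear instances, of all dimensions, that respect the pattern. The following are equivalent.

(i) The pattern is separated.

(ii) For each instance and all sufficiently small $\eta$, the cost $f(v^k)$ is bounded along every trajectory.

(iii) For each analytic instance and all sufficiently small $\eta$, every bounded trajectory converges.

If instances with $\psi\ne0$ are admitted, the same equivalence holds with "local" in place of "separated". It then remains true if one admits only instances in which all $\Phi_i$ and all $f_i$ are convex. □

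*Proof.* By Theorem 4.1, (i) implies (ii) and (iii). If (i) fails, Theorem 4.3(b) contradicts (ii), and Theorem 4.3(a) with $\nu=0$ contradicts (iii). The last claim follows from Remark 2. ∎

**Remark 3 (*Relationship with the analysis in [1]*).** The convergence proof in [1] views F-DGD as DGD perturbed only by the system transient. To do so, it replaces $GS\mathbf u$ by $Gu_{(i)}$ in the gradient of agent $i$. The two agree at consensus but differ in general, and this difference drives the drift in Lemma 4.2. Our examples lie just outside the hypotheses of [1], so they do not contradict its statements. None of our proofs relies on those statements. □

## V. An Illustrative Example

Adding a link to the control graph can destroy separation, and with it convergence. We show this on three agents.

Take $x^{k+1}=v^k+q$ and $y^k=x^k$, with $m_2=6$ and $m_1=m_3=1$. Use the costs of Theorem 4.3(a) from Construction L, with $b=1$, $j=2$, and $a=3$. They do not depend on $W$. They respect the pattern given by $\mathcal I_2=\{1,2\}$, $\mathcal Y_2=\{3\}$, and $\mathcal I_i=\{i\}$, $\mathcal Y_i=\emptyset$ for $i=1,3$. Let

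$$
w_{12}=w_{23}=\tfrac14,\qquad w_{13}=t\in[0,\tfrac14].
$$

For $t=0$, agent 2 separates agents 1 and 3. Theorem 4.1 gives a single $\bar\eta$ such that every trajectory converges, for all $\nu\in(0,1]$ and all $\eta\le\bar\eta$.

For $t>0$, the pattern is not separated, and (15) gives

$$
R=\begin{bmatrix}\frac14+t&-t\\-t&\frac14+t\end{bmatrix}^{-1},\qquad \kappa=\frac{16\,\epsilon^2\,t}{3(1+8t)}>0.
$$

Fix any such $t$, then any $\eta\le\min\{\bar\eta,\eta_0\}$, and then any $\nu\in(0,c_1\eta]$. Without the link between agents 1 and 3, every trajectory converges. With the link, and with the same system, costs, and stepsize, an open set of trajectories oscillates forever.

## VI. Conclusions

We characterized the dependence patterns for which F-DGD with small constant stepsizes keeps its guarantees without convexity. For linear systems, the guarantees hold exactly under a separation condition. Hence convexity can be removed for costs of the form $\tilde\Phi_i(u_i,y)$, while for the general costs of [1] it cannot be relaxed by any fixed margin. With a static output nonlinearity, the guarantees hold exactly for local patterns, even when all costs are convex.

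Our counterexamples use an actuator with at least six inputs. The exact condition for scalar actuators remains open, as does its analogue for controllers with gradient tracking.
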